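# Differentially Private Convex Programming: Near-Optimal Tightening and Guaranteed Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraints of an optimization problem are built from sensitive data, a private solution can be kept feasible by tightening them. Existing mechanisms with this guarantee tighten by an amount that is polynomial in the number of private coefficients or linear in the number $n$ of decision variables. We show that tightening by $\tilde O(\sqrt n/\epsilon)$ times the sensitivity suffices for convex programs. The constraints may be nonlinear or stochastic, they may depend on the coefficients in any way, and one record may move every coefficient. First, we prove that any solver can be evaluated privately, with an output arbitrarily close to a convex combination of its answers on instances within this radius. Then we use this result to produce solutions that are always feasible and that match the robust optimum. Next, we show that the radius is optimal up to a logarithmic factor, even if only a right-hand side is private. Finally, we attain it in polynomial time for linear programs with any pattern of entrywise sensitivities.

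## 1 Introduction

Allocation, dispatch and planning problems are often formulated from user data, and their constraints often encode budgets or safety limits. A released solution must then protect the data and also satisfy the true constraints. Muñoz Medina et al. (2021) achieved both goals for a private right-hand side. Benvenuti et al. (2025) achieved them when every term of a linear program is private, and they named nonlinear and stochastic constraints as the next step.

In this paper we take that step, and we determine how much tightening privacy requires. We measure tightening by its *radius*. A mechanism has radius $r$ if it does as well as the best decision that stays feasible when each coefficient moves by $r$ times its sensitivity. Both works above privatize the coefficients and then solve the perturbed problem. If one record can move all $N$ coefficients, their noise has radius $\tilde O(N)$, and Gaussian noise has radius $\tilde O(\sqrt N)$. The exponential mechanism selects a solution directly and has radius $\tilde O(n)$. For a dense $n\times n$ linear program, none of these beats $n$.

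We obtain radius $\tilde O(\sqrt n)$, which is already needed when the constraint matrix is the identity. In the worst case, therefore, protecting the matrix, the objective, or a nonlinear model behind them costs only a logarithmic factor more than protecting the right-hand side.

Our mechanism samples a solution $x$ from a density proportional to $e^{-WV(x,\theta)}$, where $\theta$ is the coefficient vector. We show that this is private if $V$ is smooth in $\theta$ and nearly convex in $(x,\theta)$ jointly. A solver need not have either property, but an envelope construction supplies both.

| Approach | Constraints | Radius (fixed $\epsilon,\delta$) |
|---|---|---|
| Muñoz Medina et al. (2021) | linear, only $b\in\mathbb R^m$ private | $\tilde O(m)$ |
| Benvenuti et al. (2025) | linear | $\tilde O(N)$ |
| Truncated Gaussian noise on the coefficients | convex | $\tilde O(\sqrt N)$ |
| Exponential mechanism | convex | $\tilde O(n)$ |
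| This work | convex | $\tilde O(\sqrt n)$ |

*Table 1: Always-feasible mechanisms when one record can move every coefficient.*

Our contributions are as follows.

- We privately evaluate an arbitrary solver with $n$ real outputs at radius $\tilde O(\sqrt n/\epsilon)$ (Theorem 3.4).
- We solve convex programs with guaranteed constraint satisfaction and match the robust optimum (Theorems 3.5 and 4.1).
- We show that this radius is optimal up to a logarithmic factor (Theorem 4.3).
- We show that polynomially many black-box calls to a solver cannot attain it (Theorem 5.1), and we attain it in polynomial time for linear programs (Theorem 5.2).

### 1.1 Related Work

Hsu et al. (2014) introduced low-sensitivity private linear programs, and Haris et al. (2026) accelerated their methods. Those solvers allow constraint violations that scale with the square root of the sensitivity and with a bound on the data. Dvorkin et al. (2020) obtain feasibility with high probability through chance constraints. Another line of work lets each record contribute a whole constraint, so that some constraints must be dropped (Kaplan et al. 2024; Ene et al. 2025; Chu and Zhang 2026). We differ in that we always satisfy every constraint.

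The inverse sensitivity mechanism (McSherry and Talwar 2007; Asi and Duchi 2020) and privacy wrappers (Linder et al. 2025) compare their output with the values of a function on nearby databases. Afzali, Ashtiani, and Smith (2026) use the convex hull of those values, and Theorem 3.4 has the same form. They count nearness in records. In that metric the radius must be linear in $n$, as a histogram with $n$ cells shows. We measure nearness in the coefficients, which permits a square root.

Gopi, Lee, and Liu (2022) and Gopi et al. (2023) used log-concavity to obtain square-root rates from the exponential mechanism. They need a public feasible set and Lipschitz losses, and we have neither. Our envelope draws on Lasry and Lions (1986) and on the translation argument for the smoothness of convex envelopes (Kirchheim and Kristensen 2001). The hyperbolic cosine potential comes from martingale concentration (Pinelis 1994).

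### 1.2 Notation

We write $\operatorname{conv}S$ for the convex hull of $S$ and $\mathbf 1$ for the all-ones vector. Logarithms are natural, $0\log0=0$, and $\tilde O$ hides logarithmic factors. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,\frac12)$, and

$$\Lambda=\log\frac{10}{\delta},\qquad W=n+\Lambda,\qquad \sigma=\frac{12\sqrt{W\Lambda}}{\epsilon}.$$

## 2 Preliminaries and Problem Formulation

### 2.1 Convex Programming

A database $D$ produces coefficients $\theta(D)$ in a public subset $\Theta$ of a finite-dimensional normed space $E$. We consider the problem

$$\text{maximize }\ c(x,\theta(D))\quad\text{subject to }\ x\in\mathcal F(\theta(D)).\tag{P}$$

The maps $c$ and $\mathcal F$ are public, and we assume nothing about how they vary with $\theta$.

**Assumption 2.1 (Convexity).** There is a public bounded convex set $\mathcal X\subset\mathbb R^n$ such that, for each $\theta\in\Theta$, the set $\mathcal F(\theta)\subseteq\mathcal X$ is convex and $c(\cdot,\theta):\mathcal X\to[0,1]$ is concave.

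This covers linear and semidefinite constraints, as well as expectation and conditional value-at-risk constraints with private scenario probabilities. Recourse variables can be projected out, so $n$ counts only the variables that are released.

**Assumption 2.2 (Common Feasible Point).** There are public $x^\circ\in\mathcal X$ and $\rho\in(0,1]$ such that $(1-\rho)x^\circ+\rho\mathcal X\subseteq\mathcal F(\theta)$ for all $\theta\in\Theta$.

This is a quantitative form of the Slater and common-feasibility assumptions of Benvenuti et al. (2025). Our bounds depend on $\rho$ only through $\log(1/\rho)$.

Let $B(\theta,r)=\{s\in\Theta:\|s-\theta\|\le r\}$. Our benchmark is the robust counterpart of (P) (Ben-Tal, El Ghaoui, and Nemirovski 2009):

$$\mathcal F_r(\theta)=\bigcap_{s\in B(\theta,r)}\mathcal F(s),\qquad \mathrm{OPT}_r(\theta)=\sup_{x\in\mathcal F_r(\theta)}\ \inf_{s\in B(\theta,r)}c(x,s).$$

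### 2.2 Differential Privacy

Two databases are *adjacent* if they differ in one record.

**Definition 2.3 (Dwork and Roth 2014).** A mechanism $\mathscr M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathscr M(D)\in S]\le e^\epsilon\,\mathbb P[\mathscr M(D')\in S]+\delta$ for all adjacent $D,D'$ and all measurable $S$.

We use the standard post-processing, composition and group privacy properties. Sensitivity may be measured in any norm of the following kind.

**Definition 2.4 (Regular Norm).** A norm is *$Q$-regular* if there is a $C^2$ function $\psi:E\to(0,\infty)$ with $\psi(0)=1$ and $\psi(z)\ge e^{\|z\|}/Q$ such that, for all $z,h\in E$,

$$|D\psi(z)[h]|\le\|h\|\,\psi(z),\qquad D^2\psi(z)[h,h]\le\|h\|^2\,\psi(z).\tag{1}$$

**Lemma 2.5.** The maximum norm on $\mathbb R^N$ is $2N$-regular. The operator norm on symmetric $d\times d$ matrices is $2d$-regular. Every Euclidean norm is $2$-regular. The maximum of $Q_i$-regular norms on separate blocks is $\sum_iQ_i$-regular.

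*Proof.* See Appendix B.1.

**Assumption 2.6 (Sensitivity).** The norm of $E$ is $Q$-regular, and $\|\theta(D)-\theta(D')\|\le1$ for adjacent $D,D'$.

For example, we may divide each of $N$ coefficients by its own sensitivity and use the maximum norm, with $Q=2N$.

### 2.3 Problem Statements

**Problem 1.** Privately evaluate an arbitrary solver, with a guarantee in terms of its answers on nearby instances.

**Problem 2.** Privately produce a point that always satisfies the constraints of (P).

**Problem 3.** Find the smallest radius $r$ at which such a point can match $\mathrm{OPT}_r$.

**Problem 4.** Attain that radius in polynomial time for linear programs.

## 3 Private Constraints

In this section we solve Problems 1 and 2. We first give a sufficient condition for privacy, and then we show that it can be met for every solver.

### 3.1 Privacy from a Potential

A *split* of $\theta\in E$ is given by $t\in[0,1]$ and $h\in E$ with $\|h\|\le\sigma$. For a split, we write

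$$\theta_0=\theta-th,\qquad\theta_1=\theta+(1-t)h,\qquad\omega=1+\frac{2t(1-t)\|h\|^2}{\sigma^2},$$

and $\mathbb E_i\,a_i=(1-t)a_0+ta_1$. Thus $\mathbb E_i\,\theta_i=\theta$.

**Definition 3.1 (Potential).** Let $C\subset\mathbb R^n$ be bounded and convex. A function $V:C\times E\to[0,\infty)$ is a *potential* if, for every split of every $\theta$ and all $x,x_0,x_1\in C$,

- **(C)** $V(\mathbb E_i\,x_i,\theta)\le\omega\,\mathbb E_i\,V(x_i,\theta_i)$;
- **(S)** $\mathbb E_i\,V(x,\theta_i)\le\omega\,V(x,\theta)$;
- **(L)** $V(x,\theta+h)\le e^{\|h\|/\sigma}\,V(x,\theta)$.

We call $\theta$ *anchored* if $V(x,\theta)\le1$ for some $x\in C$.

Taking $h=0$ in (C) shows that $V(\cdot,\theta)$ is convex. Let $p_\theta$ be the distribution on $C$ with density proportional to $e^{-WV(x,\theta)}$, relative to Lebesgue measure on the affine hull of $C$.

**Lemma 3.2.** Let $V$ be a potential, and let $\theta,\theta'$ be anchored with $\|\theta-\theta'\|\le1$.

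1. We have $p_\theta\{x:V(x,\theta)>5\}\le e^{-\Lambda}$.
2. If $P$ and $P'$ are within total variation distance $2e^{-\Lambda}$ of $p_\theta$ and $p_{\theta'}$ respectively, then $P(S)\le e^\epsilon P'(S)+\delta$ for all measurable $S$.

*Proof.* See Appendix B.2.

The usual analysis of the exponential mechanism would use only (L) and would need $\sigma$ of order $n/\epsilon$. Conditions (C) and (S) make the first-order changes cancel, which leaves a privacy cost of order $n/\sigma^2$.

### 3.2 A Potential for Any Solver

A *solver* is any function $f:\Theta\to\mathbb R^n$ with bounded range. Let $C=\operatorname{conv}f(\Theta)$ and $\psi_\sigma(z)=\psi(z/\sigma)$. Let $\mathscr L$ be the set of functions $\ell:C\times E\to[0,\infty)$ that satisfy (C) and

$$\ell(f(s),\theta)\le\psi_\sigma(\theta-s)\qquad\text{for all }s\in\Theta,\ \theta\in E.\tag{2}$$

The *envelope* of $f$ is the pointwise supremum $V_f=\sup_{\ell\in\mathscr L}\ell$. It depends only on public information.

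**Lemma 3.3.** The envelope $V_f$ is a potential, and every $\theta\in\Theta$ is anchored. If $\theta\in\Theta$, and $g:C\to[0,1]$ is convex and vanishes on $f(B(\theta,k))$, then

$$g(x)^2\le Q^2e^{-k/\sigma}\,V_f(x,\theta)\qquad\text{for all }x\in C.$$

*Proof.* See Appendix B.3.

**Theorem 3.4 (Solution to Problem 1).** Let Assumption 2.6 hold, let $f$ be any solver, and let $\eta\in(0,1)$. Set

$$k=2\sigma\log\frac{3Q}{\eta}=\frac{24\sqrt{(n+\Lambda)\Lambda}}{\epsilon}\,\log\frac{3Q}{\eta}.\tag{3}$$

With $V=V_f$ and $\theta=\theta(D)$, draw $x$ from $p_\theta$ conditioned on $V(x,\theta)\le5$. This mechanism is $(\epsilon,\delta)$-differentially private, and its output always satisfies

$$x\in(1-\eta)\operatorname{conv}f\big(B(\theta,k)\big)+\eta\operatorname{conv}f(\Theta).$$

*Proof.* See Appendix B.4.

The solver may be discontinuous. The dimension of $\theta$ enters only through $\log Q$, and the size of $\Theta$ does not enter at all.

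### 3.3 Guaranteeing Feasibility

We apply Theorem 3.4 to a solver for the robust problem. Its answers on all nearby instances are feasible for the true instance, and so are their convex combinations. A small step toward $x^\circ$ absorbs the remaining term of weight $\eta$.

> **Algorithm 1: Privately Solving Convex Programs**
>
> **Inputs:** Problem (P), $\epsilon$, $\delta$, and a tolerance $\gamma\in(0,1)$.
>
> 1. Set $\eta=\rho\gamma/3$ and compute $k$ from (3).
> 2. For $s\in\Theta$, let $f(s)\in\mathcal F_k(s)$ attain $\mathrm{OPT}_k(s)$ to within $\gamma/3$.
> 3. Draw $x$ using the mechanism of Theorem 3.4.
> 4. Output $\tilde x=(1-\gamma/3)\,x+(\gamma/3)\,x^\circ$.

**Theorem 3.5 (Solution to Problem 2).** Under Assumptions 2.1, 2.2 and 2.6, Algorithm 1 is $(\epsilon,\delta)$-differentially private, and its output always lies in $\mathcal F(\theta(D))$.

*Proof.* See Appendix B.5.

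## 4 Accuracy

In this section we solve Problem 3.

**Theorem 4.1 (Solution to Problem 3, Upper Bound).** Under the assumptions of Theorem 3.5, the output of Algorithm 1 always satisfies

$$c(\tilde x,\theta(D))\ge\mathrm{OPT}_r(\theta(D))-\gamma,\qquad r=\frac{48\sqrt{(n+\Lambda)\Lambda}}{\epsilon}\,\log\frac{9Q}{\rho\gamma}.$$

*Proof.* See Appendix B.5.

**Remark 4.2.** This gives a sub-optimality bound without a Hoffman constant. Suppose that $\mathcal F(\theta)=\{x\in\mathcal X:g_i(x,\theta)\le0\ \forall i\}$ with each $g_i$ convex in $x$, and that $c$ and every $g_i$ are $L$-Lipschitz in $\theta$. Suppose also that some point satisfies every true constraint with slack $\varsigma\ge rL$. Mixing that point into any feasible point with weight $rL/\varsigma$ gives a point of $\mathcal F_r$. Hence $\mathrm{OPT}_0-\mathrm{OPT}_r\le rL(1+1/\varsigma)$.

The matching lower bound follows from the fingerprinting bound of Steinke and Ullman (2015).

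**Theorem 4.3 (Solution to Problem 3, Lower Bound).** There is a constant $c_0>0$ with the following property. Let $n\ge1/c_0$ and $e^{-c_0n}\le\delta\le(\epsilon/n)^2$. Then there is a linear program with $n$ variables, in which only the right-hand side is private, that satisfies our assumptions with $Q=2n$ and $\rho=1/3$. On this program, no always-feasible $(\epsilon,\delta)$-differentially private mechanism has expected objective at least $\mathrm{OPT}_r-1/60$ on every database, where

$$r=\frac{c_0\sqrt{n\log(1/\delta)}}{\epsilon}.$$

*Proof.* See Appendix B.6.

For these parameters, Theorems 4.1 and 4.3 differ by a factor of $O(\log n)$.

## 5 Linear Programs in Polynomial Time

In this section we solve Problem 4. The envelope $V_f$ is not efficiently computable in general. The next result shows that, with polynomially many black-box calls, no mechanism improves on Gaussian input perturbation by more than logarithmic factors.

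**Theorem 5.1.** Let $\delta\le\epsilon/100$. Consider a mechanism that receives $\theta\in\mathbb Z^N$ and makes at most $q\ge1$ calls to a solver $f:\mathbb Z^N\to\{0,1\}$. Suppose that, for every $f$, it is $(\epsilon,\delta)$-differentially private for inputs at maximum-norm distance $1$, and its output is always within $1/3$ of $\operatorname{conv}f(B(\theta,k))$. Then

$$k\ge\lfloor1/\epsilon\rfloor\left(\sqrt{\frac{N}{8\log(20q)}}-1\right).$$

*Proof.* See Appendix B.7.

An efficient mechanism must therefore use the structure of the program. Consider

$$\text{maximize }\ c(D)^Tx\quad\text{subject to }\ A(D)x\le b(D),\quad x\in X.\tag{LP}$$

Here $A(D)$ has $m$ rows and $\|c(D)\|_1\le1$. The public polytope $X\subseteq[0,1]^n$ includes every constraint that has no private entry. We take $X$ to be full-dimensional; otherwise we sample within its affine hull. In place of Assumption 2.2, we need only a public point $x^\circ$ that is feasible for every $D$.

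Let $\Delta^A$, $\Delta^b$ and $\Delta^c$ be arbitrary public nonnegative bounds on how much one record can change each entry of $A$, $b$ and $c$. Entries with bound zero, such as structural zeros, are public. Fix $\eta\in(0,\frac12]$, set $\hat\Delta^b=\Delta^b+\eta\Delta^A\mathbf 1$, and define

$$v_r(D)=\max\big\{(c-r\Delta^c)^Tx\ :\ (A+r\Delta^A)x\le b-r\hat\Delta^b,\ x\in X\big\},$$

with $\max\emptyset=-\infty$. Each coefficient is tightened in proportion to its own sensitivity, so the zero pattern of $A$ is preserved.

We treat the objective as a constraint $c^Tx\ge\tau$. With $\bar x=(1,x)$, and with rows and columns numbered from $0$, let

$$G^\tau=\begin{bmatrix}\tau&-c^T\\-b&A\end{bmatrix},\qquad\Delta=\begin{bmatrix}\eta(1+\|\Delta^c\|_1)&(\Delta^c)^T\\\hat\Delta^b&\Delta^A\end{bmatrix}.$$

The *margin* $\mu(\tau)$ is the largest $u\ge0$ such that $(G^\tau+u\Delta)\bar x\le0$ for some $x\in X$, or $0$ if there is no such $u$. Let $N$ be the number of positive entries of $\Delta$, and let $\beta=\log(6N/\eta^2)$. With $w_{ij}=\Delta_{ij}\bar x_j$ and $S_i=\sum_jw_{ij}$, define

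$$V(x)=\frac1N\sum_{i=0}^m\exp\Bigg(\frac{(G^\tau\bar x)_i}{\sigma S_i}+\beta+\sum_{j:\,w_{ij}>0}\frac{w_{ij}}{S_i}\log\frac{\bar x_j^2S_i}{w_{ij}}\Bigg).\tag{4}$$

The first term in the exponent is the violation of row $i$ relative to its sensitivity at $x$. That ratio is not convex in $x$, but the logarithmic terms make $V$ convex.

> **Algorithm 2: Privately Solving Linear Programs**
>
> **Inputs:** Problem (LP), the sensitivities, $\epsilon$, $\delta$, $\eta$.
>
> 1. Set $k_0=\lceil\sigma\beta\rceil+2$, $J=\lceil\log_2(2/\eta)\rceil$, $s=J\Lambda/\epsilon$, and $[\tau_-,\tau_+]=[-1,1]$.
> 2. Repeat $J$ times: let $\tau=(\tau_-+\tau_+)/2$, and draw truncated Laplace noise $\zeta$ with parameters $(\epsilon/J,\delta/J)$. If $\mu(\tau)+\zeta\ge k_0+s$, set $\tau_-=\tau$. Otherwise set $\tau_+=\tau$.
> 3. If $\tau_-=-1$, output $x^\circ$.
> 4. Otherwise set $\tau=\tau_-$. Output a point $\tilde x\in\{x\in X:V(x)\le5\}$, drawn to total variation accuracy $e^{-\Lambda}$ from the density proportional to $e^{-WV}$ on that set.

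**Theorem 5.2 (Solution to Problem 4).** Algorithm 2 is $(2\epsilon,2\delta)$-differentially private. Its output always satisfies the constraints of (LP) and

$$c(D)^T\tilde x\ge v_r(D)-\eta(r+1)(1+\|\Delta^c\|_1),\qquad r=k_0+2s=O\Big(\frac{\sqrt{(n+\Lambda)\Lambda}}{\epsilon}\log\frac{N}{\eta}\Big).$$

On rational data, it uses a number of arithmetic operations and evaluations of $\exp$ and $\log$ that is polynomial in the input length, $\log(1/\epsilon)$, $\log(1/\delta)$ and $\log(1/\eta)$.

*Proof.* See Appendix B.8.

**Remark 5.3.** For a dense $n\times n$ program whose coefficients are averages over the records, Theorem 5.2 reduces the radius $\tilde O(n^2)$ of Benvenuti et al. (2025) to $\tilde O(\sqrt n)$. If each record changes only a few coefficients, then perturbing the coefficients already has a small radius and remains preferable.

## 6 Conclusion

We showed that the worst-case tightening needed to solve a convex program privately, with guaranteed constraint satisfaction, is $\tilde\Theta(\sqrt n/\epsilon)$ times the sensitivity. For linear programs this radius is attained in polynomial time. Our argument averages solutions, so it does not cover integer programs or other nonconvex feasible sets. Those problems, and the remaining logarithmic gap, are left for future work.

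## Appendix A: Supporting Lemmas

**Lemma A.1 (Prékopa–Leindler; see Gardner 2002).** Let $0<t<1$, and let $u,u_0,u_1\ge0$ be integrable on $\mathbb R^n$. If $u((1-t)x_0+tx_1)\ge u_0(x_0)^{1-t}u_1(x_1)^t$ for all $x_0,x_1$, then $\int u\ge(\int u_0)^{1-t}(\int u_1)^t$.

**Lemma A.2.** Let $U\ge0$ be convex on a bounded convex set $C\subset\mathbb R^n$, and let $U(x^*)\le a$ for some $x^*\in C$. For $\lambda\in(0,1]$,

$$\int_Ce^{-\lambda WU}\le\lambda^{-n}e^{(1-\lambda)Wa}\int_Ce^{-WU}.$$

If $a\le2$ and $\lambda\ge\frac12$, the factor on the right is at most $e^{4(1-\lambda)W}$.

*Proof.* The map $x\mapsto(1-\lambda)x^*+\lambda x$ sends $C$ into itself and has Jacobian at least $\lambda^n$ on the affine hull of $C$. By convexity, the value of $U$ at the image of $x$ is at most $(1-\lambda)a+\lambda U(x)$. Changing variables gives the first claim. The second follows from $1/\lambda\le e^{2(1-\lambda)}$ and $n\le W$. $\square$

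**Lemma A.3.** Let $\varphi>0$ satisfy (1), and let $\varphi_\sigma(z)=\varphi(z/\sigma)$. For every split of $\theta$, every $s\in E$ and all $a_0,a_1\ge0$,

$$\varphi_\sigma(\theta+h-s)\le e^{\|h\|/\sigma}\varphi_\sigma(\theta-s),\qquad\mathbb E_i\,\varphi_\sigma(\theta_i-s)\le\omega\,\varphi_\sigma(\theta-s),\tag{5}$$

$$\frac{(\mathbb E_i\,a_i)^2}{\varphi_\sigma(\theta-s)}\le\omega\,\mathbb E_i\,\frac{a_i^2}{\varphi_\sigma(\theta_i-s)}.\tag{6}$$

*Proof.* The first bound in (1) says that $\log\varphi$ is $1$-Lipschitz, which gives the first inequality. Let $z=\theta-s$. For $|u|\le1$, the first inequality and Taylor's theorem give

$$\varphi_\sigma(z+uh)\le\varphi_\sigma(z)+u\,D\varphi_\sigma(z)[h]+\frac{e\,u^2\|h\|^2}{2\sigma^2}\,\varphi_\sigma(z).$$

Average over $u=-t$ and $u=1-t$ with weights $1-t$ and $t$. The linear terms cancel and $u^2$ averages to $t(1-t)$, which proves (5). By Cauchy–Schwarz,

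$$(\mathbb E_i\,a_i)^2\le\mathbb E_i\big[a_i^2/\varphi_\sigma(\theta_i-s)\big]\cdot\mathbb E_i\,\varphi_\sigma(\theta_i-s),$$

and (6) follows from (5). $\square$

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 2.5

For symmetric matrices, take $\psi(Z)=\frac1d\operatorname{tr}\cosh Z$. Then $\psi(0)=1$ and $\psi(Z)\ge e^{\|Z\|}/(2d)$. The first derivative is $\frac1d\operatorname{tr}(H\sinh Z)$, which is at most $\|H\|\psi(Z)$ in absolute value. In an eigenbasis of $Z$, with eigenvalues $\lambda_a$, the second derivative is

$$\frac1d\sum_{a,b}\frac{\sinh\lambda_a-\sinh\lambda_b}{\lambda_a-\lambda_b}H_{ab}^2\le\frac1d\sum_{a,b}\frac{\cosh\lambda_a+\cosh\lambda_b}{2}H_{ab}^2=\frac1d\operatorname{tr}(H^2\cosh Z)\le\|H\|^2\psi(Z).$$

Here the quotient means $\cosh\lambda_a$ when $\lambda_a=\lambda_b$, and the first inequality uses the convexity of $\cosh$. Restricting to diagonal matrices gives the maximum norm.

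For a Euclidean norm, take $\psi(z)=\cosh\|z\|$. Its gradient has norm $\sinh\|z\|$, and its Hessian has eigenvalues $\cosh\|z\|$ and $\sinh\|z\|/\|z\|$. All three are at most $\psi(z)$.

For blocks, take $\psi(z)=\sum_iQ_i\psi_i(z_i)/\sum_iQ_i$. $\square$

### B.2 Proof of Lemma 3.2

Write $V_\theta=V(\cdot,\theta)$ and $Z_\theta=\int_Ce^{-WV_\theta}\in(0,\infty)$. By Markov's inequality and Lemma A.2 with $\lambda=\frac12$ and $a=1$,

$$p_\theta\{V_\theta>5\}\le e^{-5W/2}\,\frac{\int_Ce^{-WV_\theta/2}}{Z_\theta}\le2^ne^{-2W}\le e^{-\Lambda}.$$

This proves the first claim.

For the second claim, we bound a Rényi divergence (Mironov 2017). Let $\alpha=1+2\Lambda/\epsilon$, so that $\alpha\le3\Lambda/\epsilon\le\sigma/4$. Define the extrapolated point

$$\theta''=\theta'+\alpha(\theta-\theta').$$

The split of $\theta$ with $t=1/\alpha$ and $h=\alpha(\theta-\theta')$ has $\theta_0=\theta'$ and $\theta_1=\theta''$. It has $\omega\le1+\kappa$, where $\kappa=2(\alpha-1)/\sigma^2$. Note that $2\alpha\kappa\le\frac14$. By (L), the functions $V_\theta$ and $V_{\theta''}$ are within a factor of $2$ of each other. In particular, each is at most $2$ somewhere.

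First, condition (S) gives $(\alpha-1)V_{\theta'}+V_{\theta''}\le\alpha(1+\kappa)V_\theta$. Hence

$$\alpha V_\theta-(\alpha-1)V_{\theta'}\ge V_{\theta''}-\alpha\kappa V_\theta\ge(1-2\alpha\kappa)V_{\theta''}.$$

Lemma A.2 then yields

$$\int_Ce^{-W(\alpha V_\theta-(\alpha-1)V_{\theta'})}\le e^{8\alpha\kappa W}Z_{\theta''}.\tag{7}$$

Next, condition (C) gives

$$\frac{V_\theta((1-t)x_0+tx_1)}{1+\kappa}\le(1-t)V_{\theta'}(x_0)+tV_{\theta''}(x_1).$$

By Lemma A.1, followed by Lemma A.2 with $\lambda=1/(1+\kappa)$,

$$Z_{\theta'}^{1-1/\alpha}Z_{\theta''}^{1/\alpha}\le\int_Ce^{-WV_\theta/(1+\kappa)}\le e^{4\kappa W}Z_\theta.\tag{8}$$

Combining (7) with the $\alpha$-th power of (8), we obtain

$$\int_Cp_\theta^\alpha\,p_{\theta'}^{1-\alpha}\le e^{8\alpha\kappa W}\,\frac{Z_{\theta'}^{\alpha-1}Z_{\theta''}}{Z_\theta^\alpha}\le\exp\Big(\frac{24W\alpha(\alpha-1)}{\sigma^2}\Big)\le e^{(\alpha-1)\epsilon/2}.$$

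The last step uses $\alpha\le3\Lambda/\epsilon$ and $\sigma^2=144W\Lambda/\epsilon^2$.

By Markov's inequality, the set where $p_\theta>e^\epsilon p_{\theta'}$ has $p_\theta$-probability at most $e^{-(\alpha-1)\epsilon/2}=e^{-\Lambda}$. Thus $p_\theta(S)\le e^\epsilon p_{\theta'}(S)+e^{-\Lambda}$ for all $S$. Passing to $P$ and $P'$ raises the additive term to at most $(3+2e)e^{-\Lambda}\le\delta$. $\square$

### B.3 Proof of Lemma 3.3

The zero function belongs to $\mathscr L$. Each $\ell\in\mathscr L$ is convex in $x$, so at a convex combination $x=\sum_j\lambda_jf(s_j)$, inequality (2) gives

$$\ell(x,\theta)\le\sum_j\lambda_j\psi_\sigma(\theta-s_j).$$

Hence $V_f$ is finite. Conditions (C) and (2) are preserved by suprema, so $V_f\in\mathscr L$. For $\theta\in\Theta$, inequality (2) gives $V_f(f(\theta),\theta)\le1$, so $\theta$ is anchored.

Fix $t$ and $h$, and consider the two functions

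$$(x,\theta)\mapsto\omega^{-1}\big[(1-t)V_f(x,\theta-th)+tV_f(x,\theta+(1-t)h)\big],$$

$$(x,\theta)\mapsto e^{-\|h\|/\sigma}V_f(x,\theta+h).$$

Both satisfy (C), because (C) is preserved by translations in $\theta$ and by nonnegative linear combinations. Both satisfy (2), by (5). They therefore belong to $\mathscr L$ and are at most $V_f$. These two inequalities are exactly (S) and (L).

For the last claim, denote the given point of $\Theta$ by $\theta^*$ and define

$$\ell(x,\theta)=\frac{e^{k/\sigma}}{Q^2}\cdot\frac{g(x)^2}{\psi_\sigma(\theta-\theta^*)}.$$

Since $g$ is convex and nonnegative, (6) shows that $\ell$ satisfies (C). To check (2), let $s\in\Theta$. If $\|s-\theta^*\|\le k$, then $\ell(f(s),\theta)=0$. Otherwise, for every $\theta$,

$$\psi_\sigma(\theta-s)\,\psi_\sigma(\theta-\theta^*)\ge Q^{-2}e^{(\|\theta-s\|+\|\theta-\theta^*\|)/\sigma}\ge Q^{-2}e^{k/\sigma},$$

and (2) follows from $g\le1$. Thus $\ell\le V_f$. Evaluating at $\theta=\theta^*$ proves the claim. $\square$

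### B.4 Proof of Theorem 3.4

If $C$ is a single point there is nothing to prove. Otherwise, by Lemma 3.3 and the first part of Lemma 3.2, the conditioning moves $p_\theta$ by at most $e^{-\Lambda}$ in total variation. The second part of Lemma 3.2 then gives privacy.

Let $K=\operatorname{conv}f(B(\theta,k))\subseteq C$, and define

$$g(x)=\inf\{\lambda\in[0,1]:x\in(1-\lambda)K+\lambda C\}.$$

Since $K$ and $C$ are convex, $g$ is convex. It takes values in $[0,1]$ and vanishes on $K$. By Lemma 3.3 and (3), every possible output satisfies

$$g(x)^2\le5Q^2e^{-k/\sigma}=\tfrac59\eta^2<\eta^2.$$

The sets $(1-\lambda)K+\lambda C$ increase with $\lambda$, so $x\in(1-\eta)K+\eta C$. $\square$

### B.5 Proof of Theorems 3.5 and 4.1

Assumption 2.2 implies that $x^\circ\in\mathcal F(s)$ for all $s\in\Theta$, so the solver $f$ is well defined. Privacy follows from Theorem 3.4 and post-processing.

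Let $\theta=\theta(D)$ and $s\in B(\theta,k)$. Then $\theta\in B(s,k)\subseteq B(\theta,2k)$. Hence $f(s)\in\mathcal F(\theta)$ and

$$c(f(s),\theta)\ge\mathrm{OPT}_k(s)-\gamma/3\ge\mathrm{OPT}_{2k}(\theta)-\gamma/3.$$

By Assumption 2.1, every $y\in\operatorname{conv}f(B(\theta,k))$ is feasible and satisfies the same bound.

By Theorem 3.4, $x=(1-\eta)y+\eta z$ for some such $y$ and some $z\in\mathcal X$. Put $\lambda=\gamma/3$ and $w=\lambda+(1-\lambda)\eta\le2\gamma/3$. Then

$$\tilde x=(1-w)\,y+w\big[(1-\rho')x^\circ+\rho'z\big],\qquad\rho'=\frac{(1-\lambda)\eta}{w}\le\frac\eta\lambda=\rho.$$

The bracketed point lies between $x^\circ$ and $(1-\rho)x^\circ+\rho z$, so it is feasible. Therefore $\tilde x$ is feasible. Since $c(\cdot,\theta)$ is concave with values in $[0,1]$,

$$c(\tilde x,\theta)\ge c(y,\theta)-w\ge\mathrm{OPT}_{2k}(\theta)-\gamma.$$

Finally, $2k$ equals the stated radius $r$. $\square$

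### B.6 Proof of Theorem 4.3

We use Theorem 1.1 of Steinke and Ullman (2015). It states that if $2^{-\Omega(T)}\le\delta\le T^{-1-\Omega(1)}$, and an $(\epsilon,\delta)$-differentially private mechanism estimates the column means $\bar D$ of every $D\in\{\pm1\}^{T\times n}$ with expected $\ell_1$ error at most $n/10$, then $T=\Omega(\sqrt{n\log(1/\delta)}/\epsilon)$.

Take $T=\lfloor c_1\sqrt{n\log(1/\delta)}/\epsilon\rfloor$, with $c_1\le1$ small enough that $T$ is below this threshold. If $c_0$ is small in terms of $c_1$, then our hypotheses place $\delta$ in the required range and give $r\le T/40$.

Let $\mathcal X=[0,3]^n$ and $b(D)=2\cdot\mathbf 1+\bar D$. Consider maximizing $\mathbf 1^Tx/(3n)$ subject to $x\le b(D)$. Our assumptions hold with $\theta=Tb/2$, the maximum norm, $x^\circ=0$ and $\rho=1/3$. The point $b-(2r/T)\mathbf 1$ lies in $\mathcal F_r$, so

$$\mathrm{OPT}_r\ge\frac{\mathbf 1^Tb}{3n}-\frac{2r}{3T}.$$

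An always-feasible mechanism with the stated accuracy would satisfy

$$\mathbb E\|b-\tilde x\|_1=\mathbb E\,\mathbf 1^T(b-\tilde x)\le n\Big(\frac{2r}{T}+\frac1{20}\Big)\le\frac n{10}.$$

Clipping $\tilde x-2\cdot\mathbf 1$ to $[-1,1]^n$ would then estimate $\bar D$ to the same accuracy, which is a contradiction. $\square$

### B.7 Proof of Theorem 5.1

Let $t=\lfloor1/\epsilon\rfloor$. If the claim fails, then

$$\xi:=\exp\Big(-\frac{t^2N}{8(k+t)^2}\Big)<\frac1{20q}.$$

Draw $v$ uniformly from $\{\pm1\}^N$, draw $\theta$ independently and uniformly from a large integer cube, and let $\theta'=\theta+tv$. Let $f(s)=0$ if $\|s-\theta\|_\infty\le k$ and $\langle v,s-\theta\rangle<tN/2$, and let $f(s)=1$ otherwise.

Run the mechanism on $\theta$ with the solver that equals $0$ exactly on $B(\theta,k)$. Its output is at most $1/3$, and its calls are independent of $v$. By Hoeffding's inequality, $f$ answers any one of these calls differently with probability at most $\xi$.

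Now run the mechanism on $\theta'$ with the constant solver $1$. Its output is at least $2/3$. The solver $f$ answers a call $s$ differently only if $\|s-\theta'\|_\infty\le k+t$ and $\langle v,s-\theta'\rangle<-tN/2$. As the cube grows, the law of $(\theta',v)$ approaches a product law in total variation. So this event has probability at most $\xi+o(1)$.

By a union bound and averaging, there is a choice of $(\theta,v)$ for which the mechanism with solver $f$ outputs more than $1/2$ with probability at most $1/8$ on $\theta$, and at least $7/8$ on $\theta'$. Group privacy over $t$ steps gives $7/8\le e/8+et\delta\le e/8+e/100$, which is false. $\square$

### B.8 Proof of Theorem 5.2

We use repeatedly that $\Delta_{i0}>0$ and $\Delta_{i0}\ge\eta\sum_{j\ge1}\Delta_{ij}$ for every row $i$.

**The function $V$ is a potential.** Fix $\tau$ and write $G=G^\tau$. Let $\theta_{ij}=G_{ij}/\Delta_{ij}$ for the $N$ pairs with $\Delta_{ij}>0$, and use the maximum norm. Adjacent databases then give $\|\theta-\theta'\|\le1$. Sums that involve $y$ or $M$ below range over these pairs.

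We claim that $V(x)$ is the infimum of $\frac1N\sum_{i,j}y_{ij}$ over all $y>0$ that satisfy

$$(G\bar x)_i+\sigma\sum_j\Delta_{ij}\bar x_j\Big(\beta+\log\frac{\bar x_j^2}{y_{ij}}\Big)\le0\qquad\text{for all }i.\tag{9}$$

Indeed, row $i$ of (9) is a lower bound on $\sum_jw_{ij}\log y_{ij}$, and $S_i\ge\Delta_{i0}>0$. By the weighted arithmetic–geometric mean inequality, the infimum of $\sum_jy_{ij}$ is approached with $y_{ij}$ proportional to $w_{ij}$. Its value is the $i$-th summand of (4).

Substitute $y_{ij}=M_{ij}^2e^{\theta_{ij}/\sigma}$ with $M_{ij}>0$. The private entries of $G$ cancel, and (9) becomes

$$\sum_{j:\,\Delta_{ij}=0}G_{ij}\bar x_j+\sigma\sum_j\Delta_{ij}\bar x_j\Big(\beta+2\log\frac{\bar x_j}{M_{ij}}\Big)\le0\qquad\text{for all }i.$$

The function $(u,M)\mapsto u\log(u/M)$ is jointly convex. These inequalities therefore define a convex set $\mathcal K$ of pairs $(x,M)$ that does not depend on $\theta$, and

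$$V(x,\theta)=\inf\Big\{\frac1N\sum_{i,j}M_{ij}^2e^{\theta_{ij}/\sigma}\ :\ (x,M)\in\mathcal K\Big\}.$$

The functions $z\mapsto e^{\pm z_{ij}}$ satisfy (1). For fixed $M$, applying (5) to each term and then taking the infimum gives (S) and (L). For (C), average two points of $\mathcal K$ and apply (6) to each term with $\varphi(z)=e^{-z_{ij}}$.

**Anchoring.** Let $\mathcal P=\{x\in X:(G+\lceil\sigma\beta\rceil\Delta)\bar x\le0\}$. Since $\bar x_j\le1$, the choice $y=\mathbf 1$ satisfies (9) at every point of $\mathcal P$. So $V\le1$ on $\mathcal P$. If $\mu(\tau)\ge k_0-1$, then some point of $X$ satisfies all rows defining $\mathcal P$ strictly. In that case $\mathcal P$ is full-dimensional and $\theta$ is anchored.

**Feasibility.** Suppose that $V(x)\le5$. Then (9) holds for some $y$ with every $y_{ij}\le6N$. By the choice of $\beta$,

$$\bar x_j\Big(\beta+\log\frac{\bar x_j^2}{y_{ij}}\Big)\ge2\bar x_j\log\frac{\bar x_j}{\eta}.$$

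The right side is at least $-2\eta/e$ for $j\ge1$, and at least $2\log2$ for $j=0$. The sum in (9) is therefore at least $\Delta_{i0}(2\log2-2/e)\ge0$. Hence $G\bar x\le0$, which says that $Ax\le b$ and $c^Tx\ge\tau$. The output $x^\circ$ of Step 3 is also feasible, and $c^Tx^\circ\ge-1$. In both cases $c^T\tilde x\ge\tau_-$.

**Privacy.** Since $\bar x\ge0$, the margin $\mu(\tau)$ has sensitivity at most $1$. For such a query, noise with density proportional to $e^{-\epsilon'|\zeta|}$ on

$$|\zeta|\le\frac1{\epsilon'}\log\Big(1+\frac{e^{\epsilon'}-1}{2\delta'}\Big)$$

gives $(\epsilon',\delta')$-differential privacy (Geng et al. 2020). For $(\epsilon',\delta')=(\epsilon/J,\delta/J)$, this bound is at most $(J/\epsilon)\log(1+\epsilon/\delta)\le s$. By composition, Step 2 is $(\epsilon,\delta)$-differentially private.

Let $D$ and $D'$ be adjacent, and let $R_{D,\tau}$ be the law of the output given $\tau_-=\tau$. If $\tau\ne-1$ can occur under $D$, then $\mu(\tau)\ge k_0$ for $D$, and hence $\mu(\tau)\ge k_0-1$ for $D'$. Both instances are anchored, so Lemma 3.2 gives

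$$R_{D,\tau}(S)\le\min\{1,e^\epsilon R_{D',\tau}(S)\}+\delta.$$

This also holds for $\tau=-1$. Now average over $\tau$, and apply the privacy of Step 2 to the $[0,1]$-valued function $\tau\mapsto\min\{1,e^\epsilon R_{D',\tau}(S)\}$. This gives $(2\epsilon,2\delta)$-differential privacy.

**Accuracy.** After Step 2 we have $\tau_+-\tau_-\le\eta$. Either $\tau_+=1$, or $\tau_+$ was rejected and so $\mu(\tau_+)<k_0+2s=r$. In both cases $v_r-r\Delta_{00}\le\tau_+$. Thus

$$c^T\tilde x\ge\tau_-\ge v_r-r\Delta_{00}-\eta,$$

which implies the stated bound.

**Running time.** Each test in Step 2 is one linear feasibility problem, and (4) takes $O(mn)$ operations to evaluate. For Step 4, let $p=\lceil25W^2\rceil$ and consider the convex body

$$\mathcal B=\big\{(x,z)\in X\times\mathbb R^p\ :\ V(x)\le5,\ \|z\|_\infty\le1-WV(x)/p\big\}.$$

It lies in $[-1,1]^{n+p}$ and contains $\mathcal P\times[-\frac12,\frac12]^p$. Since $\mathcal P$ is a full-dimensional rational polytope, linear programming finds a ball in $\mathcal B$ whose radius has polynomial bit length.

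A convex body given by a membership oracle, an inner ball and an outer ball can be sampled uniformly to total variation error $\xi$. The cost is polynomial in the dimension, $\log(1/\xi)$ and the logarithm of the ratio of the radii. This follows from ellipsoidal rounding (Grötschel, Lovász, and Schrijver 1988) and hit-and-run (Lovász and Vempala 2006).

For a uniform point of $\mathcal B$, the marginal density of $x$ is proportional to $(1-WV/p)^p$ on $\{V\le5\}$. On that set,

$$e^{-WV-1}\le(1-WV/p)^p\le e^{-WV}.$$

Accepting $x$ with probability $e^{-WV-1}/(1-WV/p)^p\in[1/e,1]$ therefore gives the target distribution. We make $O(\Lambda)$ attempts, each with $\xi=e^{-O(\Lambda)}$, and output a point of $\mathcal P$ if all of them fail. The total variation error is then at most $e^{-\Lambda}$, and the output always satisfies $V\le5$. $\square$
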